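# Short Proofs for Deformable-Template Density Estimation via Total Variation and Random Rounding

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Dasgupta, Pati, Jermyn, and Srivastava (2021) estimate a density with $M$ modes by warping a template. Their method is supported by a representation theorem and a convergence theorem. Neither holds exactly as printed, and this article gives short, self-contained proofs of corrected versions. The representation theorem is proved for warping by homeomorphisms; it is false for diffeomorphisms. The Hellinger rate $n^{-\beta/(2\beta+1)}\sqrt{\log n}$, with its exponential probability bound, is proved for smoothness $0<\beta\le1$, using the Fourier basis and a suitable polynomial number of basis elements. The only probabilistic tool is Markov's inequality. For $\beta>1$, no estimator attains this rate at every density satisfying the original assumptions. The rate does hold for every $\beta$ if periodic smoothness is imposed instead on the square-root slope of the warping function.

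**KEYWORDS:** Density estimation; Group action; Modality constraints; Random rounding; Sieve estimation

## 1. Introduction

The number of modes of a probability density function (pdf) is often known before any data are seen, and an estimate should respect it. Dasgupta, Pati, Jermyn, and Srivastava (2021), hereafter DPJS, achieve this by deforming a piecewise linear template and choosing the deformation by maximum likelihood. Their Theorem 1, the theorem of the main text, says that each admissible pdf arises from exactly one deformation. Their Theorem 2, in the supplement, gives the rate of convergence. We treat both.

### 1.1. Challenges and Current Literature

DPJS prove Theorem 1 by inverting a pdf on each monotone piece and gluing the results. This produces a homeomorphism, although the statement asks for a diffeomorphism. Price, Pati, and Ning (2025) state a regression analogue with continuous bijections.

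The proof of Theorem 2 in DPJS combines a Lipschitz estimate in the parameters, an entropy integral, two theorems of Wong and Shen (1995), and an approximation claim (their Corollary 1). That claim appeals to Fourier approximation of smooth functions. However, the Fourier expansion is applied to the square-root slope of the warping function, which need not inherit the smoothness of the pdf. We know of no other proof of this theorem.

Related rates are well established. Van de Geer (2000, Example 7.4.2) obtains the cube-root Hellinger rate for monotone densities from entropy bounds, and Baraud and Birgé (2016) treat shape constraints with $\rho$-estimators. Birgé (1986) showed that Hellinger rates can deteriorate for smooth densities that are not bounded away from zero.

### 1.2. Proposed Argument and Its Novelty

First, we use the normalized cumulative variation of a pdf as its coordinate. The group action becomes composition, so existence and uniqueness follow from one equation. The device is the classical constant-speed parameterization, used in shape analysis by Lahiri, Robinson, and Klassen (2015).

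Second, we control the likelihood by rounding each root density at random to a step function. The rounding is unbiased on the logarithmic scale, so its cost is of second order and one union bound suffices. No chaining or entropy integral is needed. The union bound for Hellinger affinities comes from Barron and Cover (1991). Averaging over random discretizations appears in Barron et al. (2008) and Chatterjee and Barron (2014); see also Zhang (2006). Our contribution is a rounding adapted to multimodal pdfs.

Third, we construct the approximating pdf explicitly from a Jackson-type kernel. As in Wong and Shen (1995), its quality is measured by a moment of the likelihood ratio.

### 1.3. Overview of the Approach

Sections 2–4 give the definitions and statements. The complete proofs of the two corrected theorems are in Sections S1 and S2. Section S3 shows why the convergence theorem needs restrictions, and Section S4 proves the version for smooth warping functions. Neither is used in S1 or S2.

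## 2. Geometric Representation of Densities

Let $\mathcal P_M$ be the set of continuous pdfs on $[0,1]$ that vanish exactly at $0$ and $1$ and have $M$ well-defined modes. As in the proof in DPJS, this means that there are points $0=b_0<\dots<b_{2M}=1$ between which $p$ is alternately strictly increasing and strictly decreasing. The height ratio vector $\lambda$ has entries $\lambda_j=p(b_{j+1})/p(b_1)$, $1\le j\le 2M-2$. The pdfs with a given $\lambda$ form $\mathcal P_{M,\lambda}$.

Let $\Gamma$ be the group of increasing homeomorphisms of $[0,1]$. Writing $\operatorname{Var}$ for total variation, define

$$
(p,\gamma)=\frac{p\circ\gamma}{\int_0^1p\circ\gamma},\qquad V_p(t)=\frac{\operatorname{Var}_{[0,t]}p}{\operatorname{Var}_{[0,1]}p}.
$$

**Theorem 1.** *The map $(p,\gamma)$ is a free and transitive right action of $\Gamma$ on $\mathcal P_{M,\lambda}$. For $p,\tilde p\in\mathcal P_{M,\lambda}$, the unique $\gamma\in\Gamma$ with $p=(\tilde p,\gamma)$ is $\gamma=V_{\tilde p}^{-1}\circ V_p$.*

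**Remark 1.** The group cannot be reduced to diffeomorphisms. Take $\tilde p(t)=4\min(t,1-t)$ and $p(t)=6t(1-t)$. The only solution is $\gamma=V_p$, and $\dot\gamma(1/2)=0$.

## 3. Parameter Estimation

The template $\tilde p_\lambda\in\mathcal P_{M,\lambda}$ is the pdf that is linear between its critical points $j/(2M)$. We use the Fourier basis, as DPJS do in their implementation. Let $\mathcal T_J$ be the span of the constant $1$ and the first $J$ of the functions $\sqrt2\cos2\pi t,\ \sqrt2\sin2\pi t,\ \sqrt2\cos4\pi t,\dots$. Write $\|\cdot\|$ for the $\mathbb L^2[0,1]$ norm and put $\gamma_q(t)=\int_0^tq^2$.

The exponential map in DPJS reaches every unit vector of $\mathcal T_J$ except $-1$, and $\gamma_{-q}=\gamma_q$. Their sieve is therefore

$$
\mathcal S_J=\{(\tilde p_\lambda,\gamma_q):\ \lambda\text{ a height ratio vector},\ q\in\mathcal T_J,\ \|q\|=1\}\subset\mathcal P_M .
$$

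The Cauchy–Schwarz inequality gives

$$
q(t)^2\le(2J+1)\|q\|^2\qquad(q\in\mathcal T_J). \tag{1}
$$

Hence, for unit $q$ and any positive multiple $g$ of a template,

$$
\int g\circ\gamma_q\ \ge\ \frac{\int g}{2J+1}\ \ge\ \frac{\max g}{6MJ},\qquad\text{so that } p\le6MJ\text{ for all }p\in\mathcal S_J. \tag{2}
$$

Let $X_1,\dots,X_n$ be independent with pdf $p_0$, and let $J=k_n$. The estimate $\hat p$ is any measurable choice from $\mathcal S_{k_n}$ whose log-likelihood is within $1$ of the supremum. This includes the maximizer in equations (5)–(6) of DPJS whenever it exists.

## 4. Asymptotic Convergence Results

Write $h(p,p_0)=\|\sqrt p-\sqrt{p_0}\|$ and $\epsilon_n=M_1n^{-\beta/(2\beta+1)}\sqrt{\log n}$. DPJS assume that $p_0\in\mathcal P_M$ is Hölder or Sobolev of order $\beta$. They assert that $P(h(\hat p,p_0)\ge\epsilon_n)\le5e^{-C_2n\epsilon_n^2}+e^{-C_1n\epsilon_n^2/4}$ for some positive constants.

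**Theorem 2.** *Let $p_0\in\mathcal P_M$ and $0<\beta\le1$. Let $\alpha\in[0,1]$ be such that $|p_0(t)-p_0(t')|\le C|t-t'|^\alpha$; the value $\alpha=0$ is always allowed. Let $k_n\asymp n^\Delta$ with*

$$
\Delta>\frac{2\beta}{(1+\alpha)(2\beta+1)}.
$$

*Then for every $M_1>0$ there is $C_2>0$ such that*

$$
P\big(h(\hat p,p_0)\ge\epsilon_n\big)\le2\exp(-C_2n\epsilon_n^2)\qquad(n\ge2). \tag{3}
$$

The statement in DPJS leaves $k_n$ unspecified. With $k_n=n$ and $\alpha=0$, Theorem 2 gives their conclusion for every $\beta\le1$, in both the Hölder and the Sobolev case. The remaining range of $\beta$ cannot be recovered by any basis, template, or sieve size.

**Theorem 3.** *Let $M\ge1$ and $\beta>1$. For every sequence of density estimators $\hat p$, there is $p_0\in\mathcal P_M$, both Hölder and Sobolev of order $\beta$, such that for no $M_1$ does $P(h(\hat p,p_0)\ge\epsilon_n)$ tend to zero.*

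The proof in DPJS takes $k_n\asymp n^{1/(2\beta+1)}$. Theorem 2 covers this choice for Hölder order $\beta<1$ (take $\alpha=\beta$) and for Sobolev order $\beta<1/2$ (take $\alpha=0$). Elsewhere it can be too small.

**Proposition 1.** *Let $M=1$, $0<a\le1$, and $p_0(t)\propto e^{-1/t}(1-t)^a$. There is $c>0$ such that, for all large $J$, every $p\in\mathcal S_J$ satisfies $h^2(p,p_0)\ge c\,\{(\log J)^{2/3}/J\}^{1+a}$.*

Taking $a=1$ rules out $k_n\asymp n^{1/(2\beta+1)}$ for Hölder order $1$. Taking $\beta-1/2<a<2\beta-1$ rules it out for Sobolev order $1/2<\beta\le1$.

Finally, the full range of $\beta$ and the original sieve size are both available if smoothness is assumed of the function that is actually expanded.

**Theorem 4.** *Let $\beta>0$ and $p_0=(\tilde p_\lambda,\gamma_{q_0})\in\mathcal P_M$, where $\|q_0\|=1$. Suppose that $\inf_{q\in\mathcal T_J}\|q-q_0\|=O(J^{-\beta})$, as holds when $q_0$ is periodic Hölder or Sobolev of order $\beta$. If $k_n\asymp n^{1/(2\beta+1)}$ and $M_1$ is large enough, then (3) holds for some $C_2>0$.*

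**Remark 2.** The proof in DPJS switches to templates with boundary value of order $1/\log n$ and heights between orders $1/\log n$ and $\log n$. All the resulting pdfs exceed $c(\log n)^{-2}$ everywhere. Their Hellinger distance from a Hölder pdf vanishing at $0$ is thus at least a power of $1/\log n$, and no polynomial rate is possible. We keep the estimator named in their theorem, whose template vanishes at the boundary.

## 5. Discussion

The number of modes drives both proofs. It makes cumulative variation a coordinate, and it limits the number of step functions needed in the union bound. In Theorem 2, smoothness serves only to reduce the number of basis elements.

Two matters are not settled here. We have not treated other bases. We also do not decide Sobolev order exactly $1/2$ with exactly $k_n\asymp n^{1/2}$, although Theorem 2 covers every larger exponent.

# Supplementary Materials

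The positive constants $c$ and $C$ may change from line to line. They may depend on $p_0$ and on fixed parameters, but not on $n$ or $J$.

## S1. Proof of Theorem 1

Warping and rescaling preserve the pattern of rises and falls and the height ratios. Normalization ignores constant factors, so $((p,\gamma_1),\gamma_2)=(p,\gamma_1\circ\gamma_2)$. Also $(p,\mathrm{id})=p$, so we have an action.

Since $p$ is continuous and piecewise strictly monotone, $V_p\in\Gamma$. Since variation is unchanged by reparameterization, $V_{(p,\gamma)}=V_p\circ\gamma$.

The function $p\circ V_p^{-1}$ is a zigzag with constant absolute slope, and its successive extreme values are proportional to $(0,1,\lambda,0)$. It is therefore determined by $\lambda$ up to a constant factor. As $\int p=1$, the map $p\mapsto V_p$ is injective on $\mathcal P_{M,\lambda}$. Consequently,

$$
p=(\tilde p,\gamma)\iff V_p=V_{\tilde p}\circ\gamma\iff\gamma=V_{\tilde p}^{-1}\circ V_p.\qquad\square
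$$

## S2. Proof of Theorem 2

### S2.1. Preliminaries and Auxiliary Results

Put $r_0=\sqrt{p_0}$. For a bounded positive function $v$,

$$
E\prod_i\frac{v(X_i)}{r_0(X_i)}=\Big(\int vr_0\Big)^n\le\exp\Big\{n\Big(\int vr_0-1\Big)\Big\}.
$$

Let $\mathcal U$ be a finite family of such functions. By Markov's inequality and a union bound, with probability at least $1-e^{-x}$,

$$
\sum_i\log\frac{v(X_i)}{r_0(X_i)}\le n\Big(\int vr_0-1\Big)+\log|\mathcal U|+x\qquad\text{for all }v\in\mathcal U. \tag{4}
$$

**Lemma 1.** *Fix $A\ge1$, and let $n\ge2$ and $x>0$. With probability at least $1-e^{-x}$, every $p\in\mathcal P_M$ with $p\le n^A$ satisfies*

$$
\frac n4h^2(p,p_0)\le\frac12\sum_i\log\frac{p_0(X_i)}{p(X_i)}+Cn^{1/3}(\log n)^{2/3}+x. \tag{5}
$$

*Proof.* Let $\eta=(\log n/n)^{1/3}$, $R=\max r_0$, and $d(z)=\eta+(z-R)_+/10$. Define levels

$$
y_0=\eta,\qquad y_{j+1}=y_j+d(y_j)\le3y_j,
$$

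stopping at the first $y_L>n^A$. The levels pass $R+1$ within $C/\eta$ steps, after which $y_j-R$ grows geometrically. Thus $L\le C/\eta$.

Let $r=\sqrt p$. Draw $\theta$ uniformly from $(0,1)$, put $\tau_j=y_j^\theta y_{j+1}^{1-\theta}$, and round $r$ to

$$
u=y_0+\sum_{j<L}(y_{j+1}-y_j)\,\mathbf 1\{r>\tau_j\}.
$$

At every point,

$$
E_\theta\log u\ge\log r,\qquad|u-r|\le d(r),\qquad r(E_\theta u-r)\le3d(r)^2. \tag{6}
$$

This is immediate where $r<y_0$. Where $y_j\le r<y_{j+1}$, we have $u\in\{y_j,y_{j+1}\}$ and $E_\theta\log u=\log r$, which gives the first two claims. Jensen's inequality then gives $E_\theta(r/u)\ge1$, so $E_\theta u-r\le E_\theta\{(u-r)^2/u\}$. The third claim follows because $r/u\le3$.

Put $w=|r-r_0|$. Then $d(r)\le\eta+w/10$, and (6) yields

$$
r_0(E_\theta u-r)\le3d(r)^2+w\,d(r)\le5d(r)^2+\frac{w^2}8\le10\eta^2+\frac{w^2}4.
$$

Since $\int rr_0=1-h^2(p,p_0)/2$, we obtain

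$$
E_\theta\int ur_0\le1-\tfrac14h^2(p,p_0)+10\eta^2. \tag{7}
$$

Each set $\{r>\tau_j\}$ is a union of at most $M$ open intervals. Move their endpoints outward to multiples of $1/m$, where $m=\lceil n^{A+1}\rceil$. This replaces $u$ by a function $v\ge u$ with

$$
\int(v-u)r_0\le2MRy_L/m\le C\eta^2.
$$

Whatever $p$ and $\theta$ are, $v$ lies in a fixed family $\mathcal U$ of at most $(m+1)^{2ML}$ functions. Hence $\log|\mathcal U|\le C(\log n)/\eta=Cn\eta^2$.

On the event (4), apply that inequality to $v$ and average over $\theta$. By (6) and (7),

$$
\frac12\sum_i\log\frac{p(X_i)}{p_0(X_i)}\le-\frac n4h^2(p,p_0)+Cn\eta^2+x.\qquad\square
$$

Next we need one good member of the sieve. Let $f$ be bounded and positive on $(0,1)$, put $Z=\int f$ and $p_*=f/Z$, and let $0<s<1$. Then

$$
\log E\Big(\frac{p_0(X_1)}{p_*(X_1)}\Big)^s\le D(f):=\int(p_0-f)(p_0^s-f^s)f^{-s}. \tag{8}
$$

Indeed, expanding the integrand and using $p_0^sf^{1-s}\le sp_0+(1-s)f$ gives $\int p_0^{1+s}f^{-s}\le1+s(1-Z)+D(f)$. Multiply by $Z^s\le e^{s(Z-1)}$ and use $1+z\le e^z$.

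**Lemma 2.** *Let $p_0$ and $\alpha$ be as in Theorem 2, fix $0<s\le1/2$, and put $N=\lfloor J/(20\log J)\rfloor$. For all large $J$, there is $f$ with $f/\int f\in\mathcal S_J$ and $D(f)\le CN^{5s-1-\alpha}$.*

*Proof.* By Theorem 1, $p_0=g\circ\gamma_0$, where $g$ is a multiple of a template and $\gamma_0\in\Gamma$. The function $g$ is Lipschitz and $g(z)\ge c\min(z,1-z)$. Divide $[0,1]$ into $N$ equal closed intervals $I_k$ with midpoints $t_k$, and let $w_k$ be the length of $\gamma_0(I_k)$.

*Construction.* The kernel

$$
F(t)=\Big(\frac{\sin2\pi Nt}{2N\sin\pi t}\Big)^{2\lceil3\log N\rceil}
$$

is a trigonometric polynomial of degree less than $J/2$, so its translates lie in $\mathcal T_J$. For $1/(2N)\le|t|\le1/2$ we have $2N|\sin\pi t|\ge2$, and hence $F(t)\le N^{-4}$. Since $F(0)=1$, (1) gives

$$
\int_{|t|\le1/(2N)}F^2\ge(2J+1)^{-1}-N^{-8}\ge N^{-2}.
$$

Rescale $F$ to a function $K\ge0$ for which this integral equals $1$. Then $K\le N^{-3}$ on the rest of the period. Set

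$$
Q(t)=N^{-2}+\sum_k\sqrt{w_k}\,K(t-t_k),\qquad q=Q/\|Q\|,\qquad f=g\circ\gamma_q.
$$

Let $Q_0$ equal $\sqrt{w_k}K(\cdot-t_k)$ on $I_k$. Then $\int_{I_k}Q_0^2=w_k$, $\|Q_0\|=1$, and $0\le Q-Q_0\le2N^{-2}$. It follows that

$$
\|q-Q_0\|\le4N^{-2},\qquad\int|q^2-Q_0^2|\le8N^{-2},\qquad q\ge N^{-2}/3.
$$

So $\gamma_q$ and $\gamma_0$ differ by at most $8N^{-2}$ at the endpoints of each $I_k$. Both are increasing, and therefore, for $t\in I_k$,

$$
\operatorname{dist}\big(f(t),\,p_0(I_k)\big)\le\delta:=CN^{-2},\qquad f(t)\ge cN^{-4}\min(t,1-t). \tag{9}
$$

*Estimate.* Let $\omega_k$ be the oscillation of $p_0^s$ on $I_k$, so that $\sum_k\omega_k\le2M\max p_0^s$. Fix $t\in I_k$ and write $a=p_0(t)$, $b=f(t)$.

If $|a-b|\le2\delta$, then $(a-b)(a^s-b^s)\le CN^{-2}$. Otherwise, (9) places the midpoint $z=(a+b)/2$ in the interval $p_0(I_k)$. In that case $|a-b|=2|a-z|\le CN^{-\alpha}$ and, by the mean value theorem,

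$$
|a^s-b^s|\le|a-b|\max(a,b)^{s-1}\le\frac2s|a^s-z^s|\le\frac2s\,\omega_k.
$$

Finally, (9) gives $\int_{I_k}f^{-s}\le CN^{5s-1}$. Therefore

$$
D(f)\le CN^{5s-1}\sum_k(N^{-2}+N^{-\alpha}\omega_k)\le CN^{5s-1-\alpha}.\qquad\square
$$

### S2.2. Main Proof

Choose $s\in(0,1/2]$ so small that $\Delta(1+\alpha-5s)>2\beta/(2\beta+1)$. Lemma 2 gives $p_*=f/\int f\in\mathcal S_{k_n}$ with $D(f)=o(\epsilon_n^2)$. By (8) and Markov's inequality, for large $n$,

$$
P\Big(\sum_i\log\frac{p_0(X_i)}{p_*(X_i)}>\frac{n\epsilon_n^2}8\Big)\le e^{nD(f)-sn\epsilon_n^2/8}\le e^{-sn\epsilon_n^2/16}.
$$

By (2), Lemma 1 applies to all of $\mathcal S_{k_n}$ for a fixed $A$. Take $x=n\epsilon_n^2/16$. The log-likelihood of $\hat p$ is at least that of $p_*$ minus $1$. Hence, with probability at least $1-2e^{-sn\epsilon_n^2/16}$,

$$
\frac n4h^2(\hat p,p_0)\le\frac{n\epsilon_n^2}8+\frac12+Cn^{1/3}(\log n)^{2/3}.
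$$

Since $\beta\le1$, we have $n\epsilon_n^2\ge M_1^2n^{1/3}\log n$, so the right side is less than $n\epsilon_n^2/4$ for large $n$. Decreasing $C_2$ makes (3) trivial for the finitely many remaining $n$. $\square$

## S3. Proofs of the Lower Bounds

### S3.1. Proof of Theorem 3

We apply the hypercube method of Assouad (1983) where the pdf is small, the regime studied by Birgé (1986).

Fix a noninteger $\rho\in(\beta,2\beta-1)$ and an infinitely differentiable $f\in\mathcal P_M$ equal to $e^{-1/t}$ near $0$. Fix a nonzero smooth function $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $|\psi'|\le1/10$.

For each large $j$, put $\ell_j=e^{-j/(\rho-1)}$ and place $m_j\asymp j^{-2}\ell_j^{-1}$ disjoint intervals $I=(a_I,a_I+\ell_j)$ inside $[1/(j+1),1/j]$. On each $I$, add to $f$ the bump

$$
\sigma_I\,\ell_j^\rho\,\psi\big((t-a_I)/\ell_j\big),\qquad\sigma_I=\pm1,
$$

and call the result $p_\sigma$.

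On $I$ we have $f\asymp e^{-j}$ and $f'\ge f\ge e^{-j-1}$, while the bump and its derivative are at most $e^{-j}/10$ in absolute value. Hence $p_\sigma\in\mathcal P_M$. The bumps have disjoint supports and uniformly bounded $C^\rho$ norms, so $p_\sigma\in C^\rho$. As $\rho>\beta$, it is both Hölder and Sobolev of order $\beta$.

Flipping one sign $\sigma_I$ moves the pdf by a squared Hellinger distance

$$
d_I\asymp\ell_j^{2\rho+1}e^j=\ell_j^{\rho+2}.
$$

At sample size $n_j=\lfloor\ell_j^{-\rho-2}\rfloor$, the two joint densities $P_+$ and $P_-$ satisfy, by Cauchy–Schwarz,

$$
\int\min(P_+,P_-)\ge\tfrac12\Big(\int\sqrt{P_+P_-}\Big)^2=\tfrac12(1-d_I/2)^{2n_j}\ge c.
$$

Say that $I$ is *missed* if $\int_I(\sqrt{\hat p}-\sqrt{p_\sigma})^2\ge d_I/4$. By the triangle inequality, any value of $\hat p$ misses $I$ for at least one value of $\sigma_I$. Now draw the signs independently and uniformly. The fraction $W_j$ of the $m_j$ intervals missed at sample size $n_j$ then has $EW_j\ge c$. Moreover,

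$$
h^2(\hat p,p_\sigma)\ge cW_jm_j\ell_j^{\rho+2}\ge cW_j(\log n_j)^{-2}n_j^{-(\rho+1)/(\rho+2)},
$$

and $(\rho+1)/(\rho+2)<2\beta/(2\beta+1)$.

Suppose that for every $\sigma$, some $M_1$ made $P(h(\hat p,p_\sigma)\ge\epsilon_n)\to0$. Then $W_j\to0$ in probability for every $\sigma$. Bounded convergence would give $EW_j\to0$, a contradiction. $\square$

### S3.2. Proof of Proposition 1

We use two classical inequalities (DeVore and Lorentz 1993).

- *Bernstein:* a 1-periodic trigonometric polynomial $T$ of degree at most $k$ satisfies $\|T'\|_\infty\le2\pi k\|T\|_\infty$.
- *Chebyshev:* an algebraic polynomial $T$ of degree at most $m$ satisfies $|T(-y)|\le6^m\max_{[0,y]}|T|$.

Put $y=(\log J)^{2/3}/J$. We may assume that $h^2(p,p_0)\le y^{1+a}$. The mode of $p$ then stays away from $0$ and $1$, since otherwise $p$ would be monotone on a fixed interval where $p_0$ is strictly monotone in the opposite direction.

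Write $p=\kappa\min(\gamma_q,1-\gamma_q)$, where $\kappa\le12J$ by (2). Let $G(t)=\kappa\int_0^tq^2$ for real $t$. By periodicity, $G(t)=p(t)$ and $G(-t)=-p(1-t)$ for $0\le t\le c$.

With $\ell=(\log J)^{-2}$, we have

$$
\int_0^{2\ell}p\le2h^2(p,p_0)+2\int_0^{2\ell}p_0\le3y^{1+a}.
$$

By monotonicity, $0\le G\le3y^{1+a}/\ell$ on $[0,y]$.

Let $T$ be the Taylor polynomial of $G$ at $0$ of degree $m=\lceil20\log J/\log\log J\rceil$. By (1) and Bernstein's inequality,

$$
|G-T|\le CJ^2(CJy/m)^m\le J^{-4}\qquad\text{on }[-y,y].
$$

Since $6^m=J^{o(1)}$, Chebyshev's inequality gives $p(1-y)=|G(-y)|\le y^{1+a}J^{o(1)}=o(y^a)$. Thus $\int_{1-y}^1p=o(y^{1+a})$, whereas $\int_{1-y}^1p_0\ge cy^{1+a}$. Hence $h^2(p,p_0)\ge cy^{1+a}$. $\square$

## S4. Proof of Theorem 4

We replace the two lemmas and reuse Section S2.2, with $J=k_n$ large.

*Likelihood.* Scale each template $g$ to have maximum $1$, so that it is $2M$-Lipschitz. Changing its heights by at most $\zeta$, and $q$ by at most $\zeta$ in norm, changes $g\circ\gamma_q$ uniformly by at most $C\zeta$. By (2), the pdf changes by at most $CJ^2\zeta$. Thus $\mathcal S_J$ has a uniform $n^{-2}$-net of size at most $n^{CJ}$.

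Apply (4) to the functions $v=\sqrt{p'}+1/n$, with $p'$ in the net. Every $p\in\mathcal S_J$ has such a $v$ with $\sqrt p\le v\le\sqrt p+2/n$. This proves (5) on $\mathcal S_J$, with $CJ\log n$ in place of $Cn^{1/3}(\log n)^{2/3}$.

*Approximation.* Write $p_0=g\circ\gamma_{q_0}$. Choose $q_1\in\mathcal T_J$ within $\delta=CJ^{-\beta}$ of $q_0$. For $\theta$ uniform on $(0,1)$, let $q$ be the normalization of $q_1+\delta\theta$, and put $f=g\circ\gamma_q$.

Then $\|q-q_0\|\le4\delta$. By the triangle inequality in $\mathbb L^2$, the functions $\sqrt{\gamma_q}$ and $\sqrt{1-\gamma_q}$ are uniformly within $4\delta$ of their counterparts for $q_0$. Since $|(\sqrt g)'(z)|\le C\{z^{-1/2}+(1-z)^{-1/2}\}$, we get $|\sqrt f-\sqrt{p_0}|\le C\delta$. With $s=1/4$, the integrand in (8) is therefore at most

$$
4(\sqrt{p_0}-\sqrt f)^2\Big(\frac{\max(p_0,f)}f\Big)^{1/4}\le C\delta^2\{1+(\delta^2/f)^{1/4}\}.
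$$

Let $\bar q_1(t)$ be the mean of $q_1$ on $[0,t]$. Cauchy–Schwarz gives $\gamma_q(t)\ge t\{\bar q_1(t)+\delta\theta\}^2/4$, so $E_\theta(\delta^2/\gamma_q(t))^{1/4}\le Ct^{-1/4}$. The symmetric bound holds for $1-\gamma_q$. As $f\ge c\min(\gamma_q,1-\gamma_q)$, we obtain $E_\theta D(f)\le C\delta^2$. Some $\theta$ therefore gives $D(f)=o(\epsilon_n^2)$.

Finally, $J\log n\asymp n\epsilon_n^2/M_1^2$, so the argument of Section S2.2 applies once $M_1$ is large. $\square$
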